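\documentclass[a4paper,reqno]{amsart}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{microtype}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\capfraction}{W_{d}^{\operatorname{cap}}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[From separability to learning without convexity]{From pairwise separability to learning\\without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    Sutton, Zhou, Gorban and Tyukin showed that the accuracy of a linear classifier trained on $k$ examples is bounded above and below in terms of the probability of separating a single pair of points.
    Their proof rests on Jensen's inequality.
    Here, we obtain all four of their bounds, for arbitrary distributions and thresholds, from one short chain of estimates.
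    It uses only two inequalities: an average lies between its smallest and largest terms, and a product of numbers in $[0,1]$ is at most any one of its factors.
    We also shorten the computation for uniform data in a ball which calibrates their intrinsic dimension, and show that each of the four bounds is attained.

    \noindent\textbf{Keywords}: intrinsic dimensionality, few shot learning, stochastic separation.
\end{abstract}

\maketitle

\section{Introduction}
Random points in a high dimensional space can often be separated from each other by explicit linear functionals~\cite{GT,GGGMT,GGT}.
This \emph{blessing of dimensionality} has been used to explain how learning from one example, or a few, can succeed~\cite{TGAZ,GGMT}.
Sutton, Zhou, Gorban and Tyukin~\cite{SZGT} turned it into a way of measuring dimension.

\begin{definition}[Intrinsic and relative intrinsic dimension~\cite{SZGT}]\label{def:dimension}
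    Fix a centre $c \in \Real^d$.
    For distributions $X, Y$ on $\Real^d$ and $\theta \in \Real$, let
    $$
        p_\theta(Y, X) = P(x \sim X, y \sim Y : (x - y, y - c) \geq \theta),
        \qquad
        p_\theta(Y) = p_\theta(Y, Y),
    $$
    where $x$ and $y$ are independent.
    The \emph{relative intrinsic dimension} $n(Y, X) \in [-1, \infty]$ is given by $p_0(Y, X) = 2^{-n(Y, X) - 1}$, and the \emph{intrinsic dimension} of $Y$ is $n(Y) = n(Y, Y)$.
\end{definition}

Their main result~\cite[Theorem~5]{SZGT}, stated in full as Theorem~\ref{thm:learning} below, uses these pairwise quantities to bound the accuracy of a classifier built from $k$ training points.
To see what has to be proved, think of each training point as casting a vote on the label of a test point, and suppose that a vote is correct with probability $p$.
The classifier always follows a unanimous vote.
If each voter were shown its own independent test point, all the votes would be correct with probability exactly $p^k$.
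The whole question is why showing them the \emph{same} test point cannot lower this probability.

Our answer is to simulate each vote by a random hurdle in $[0,1]$ which the test point has to clear.
The claim then comes down to the following observation:

\smallskip
{\it A shared test point has only to clear the highest hurdle, whereas separate test points have to clear that hurdle and all the others too.}
\smallskip

This takes the place of Jensen's inequality in the proof of~\cite{SZGT}, the only earlier proof of the theorem known to us.
The argument is given in Section~\ref{sec:learning}, and does not depend on Sections~\ref{sec:ball} or~\ref{sec:sharp}.

The ingredients have a long history.
The reduction to unanimous votes is taken from~\cite{SZGT}.
The inequality for unanimous votes is a known property of conditionally independent, identically distributed events, studied in greater generality by Tong~\cite{Tong} and Shaked~\cite{Shaked}.
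In graph theory it is Sidorenko's inequality for stars, which is also usually derived from Jensen's inequality~\cite[Section~2]{KLL}.
The hurdles are a probabilistic form of the layer cake representation~\cite{LL}, and comparing nested events with independent ones is a classical device in the study of positive dependence, going back to Hoeffding and Fr\'echet (see~\cite{Lehmann}).
We claim none of these ideas as new, and our proofs invoke none of these results.

Two complements accompany the main proof.
Section~\ref{sec:ball} gives a short derivation of~\cite[Theorem~3]{SZGT}, which fixes the normalisation in Definition~\ref{def:dimension}.
Section~\ref{sec:sharp} shows that nothing is lost, in general, by considering only unanimous votes.

\section{Separability of uniform data in a ball}\label{sec:ball}
We begin with the uniform distribution $\mathcal{U}(\mathbb{B}_d(1, c))$ on the unit ball centred at $c$.
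For $r > 0$ and $h \in \Real$, let $\capfraction(r, h)$ be the fraction of the volume of the ball $\{x \in \Real^d : \|x\| \leq r\}$ lying in the cap $x_1 \geq r - h$ of height $h$.
This fraction is $0$ for $h \leq 0$ and $1$ for $h \geq 2r$.
Its standard expression through the incomplete beta function, recalled in~\cite{SZGT}, will not be needed.
We read $r^d \capfraction(r, h)$ as $0$ when $r = 0$.

\begin{theorem}[Separability in a ball {\cite[Theorem~3]{SZGT}}]\label{thm:ball}
    Let $d \geq 1$ be an integer and $\theta \in \Real$.
    For $0 < t \leq 1$, define the functions of $t$
    $$
        R = \max\Big\{ \frac{t^2}{4} - \theta, 0 \Big\}^{1/2},
        \qquad
        a = \frac{1 - R^2}{t} - \frac{t}{4},
        \qquad
        b = 1 - a - \frac{t}{2},
    $$
    and put
    \begin{equation}\label{eq:f}
        f_\theta(d) = d \int_0^1 t^{d-1} \big[ \capfraction(1, b) + R^d \capfraction(R, R + a) \big] \, \mathrm{d}t.
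    \end{equation}
    Then independent points $x, y \sim \mathcal{U}(\mathbb{B}_d(1, c))$ satisfy $P((y - x, x - c) \geq \theta) = f_\theta(d)$.
    Moreover, $f_\theta(d) \geq \frac{1}{2}$ for $\theta \leq -1$, and
    $$
        f_\theta(d) =
        \begin{cases}
            1 & \text{for } \theta \leq -2,
            \\
            2^{-d-1} & \text{for } \theta = 0,
            \\
            d \int_{2\sqrt{\theta}}^1 t^{d-1} \big( \frac{t^2}{4} - \theta \big)^{d/2} \, \mathrm{d}t & \text{for } 0 < \theta < \frac{1}{4},
            \\
            0 & \text{for } \theta \geq \frac{1}{4}.
        \end{cases}
    $$
\end{theorem}
\begin{proof}
    Translate so that $c = 0$.
    Fix $y \neq 0$, let $t = \|y\|$, and take the first coordinate axis along $y$.
    We need the volume of the set $S$ of points $x$ satisfying
    $$
        \|x\|^2 \leq 1
        \qquad \text{and} \qquad
        \|x\|^2 \leq t x_1 - \theta.
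    $$
    The second constraint can be written as $\|x - \frac{y}{2}\|^2 \leq \frac{t^2}{4} - \theta$.

    If $R > 0$, the number $h = (1 + \theta)/t$ equals both $1 - b$ and $a + \frac{t}{2}$.
    Comparing right-hand sides, the first constraint implies the second where $x_1 \geq h$, and the second implies the first where $x_1 < h$.
    So $S$ is the disjoint union
    $$
        \{ \|x\| \leq 1, \ x_1 \geq 1 - b \}
        \cup
        \{ \|x - \tfrac{y}{2}\| \leq R, \ x_1 - \tfrac{t}{2} < a \}
    $$
    of caps of heights $b$ and $R + a$, and $P(x \in S)$ is the bracket in~\eqref{eq:f}.
    If $R = 0$, both quantities vanish, since $S$ has at most one point and $b = 1 - \frac{1}{t} - \frac{t}{4} < 0$.
    Integrating against the density $d\,t^{d-1}$ of $\|y\|$ proves the formula.

    For $\theta \geq 0$, the second constraint gives $\|x\|^2 \leq t\|x\|$ and so implies the first.
    Hence $P(x \in S) = R^d$, and integration gives the last three cases.
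    Finally, $(y - x, x) \geq (x, y) - 1$.
    The right-hand side is always at least $-2$, and by symmetry it is at least $-1$ with probability $\frac{1}{2}$.
\end{proof}

In particular, $n(\mathcal{U}(\mathbb{B}_d(1, c))) = d$.
The two caps are those of~\cite{SZGT}, and for $\theta = 0$ the ball centred at $\frac{y}{2}$ is the excluded ball of~\cite{GGGMT}.
In~\cite{SZGT} the heights of the caps are found from two triangles with a vertex where the spheres meet.
Comparing the constraints instead, as in the classical construction of the radical hyperplane, works whether or not the spheres meet.

\section{Few shot learning follows from one estimate}\label{sec:learning}
We now turn to the main theorem.
Let $X$ and $Y$ be arbitrary Borel probability distributions on $\Real^d$, with labels $\ell_X$ and $\ell_Y$, and fix $c \in \Real^d$.
Given $k \geq 1$ independent training points $y_1, \dots, y_k \sim Y$, the classifier of~\cite{SZGT} is
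$$
    F_\theta(z) =
    \begin{cases}
        \ell_Y & \text{if } L(z) \geq \theta,
        \\
        \ell_X & \text{if } L(z) < \theta,
    \end{cases}
    \qquad
    L(z) = \frac{1}{k} \sum_{i=1}^k s(z, y_i),
$$
where we call $s(z, y) = (z - y, y - c)$ a \emph{score}.
Test points are independent of the training points, and the accuracies below are probabilities over both.

\begin{theorem}[Pairwise separability and learning {\cite[Theorem~5]{SZGT}}]\label{thm:learning}
    For every $\theta \in \Real$, test points $y \sim Y$ and $x \sim X$ satisfy
    \begin{align}
        p_\theta(Y)^k &\leq P(F_\theta(y) = \ell_Y) \leq 1 - (1 - p_\theta(Y))^k,
        \label{eq:classY}
        \\
        (1 - p_\theta(Y, X))^k &\leq P(F_\theta(x) = \ell_X) \leq 1 - p_\theta(Y, X)^k.
        \label{eq:classX}
    \end{align}
\end{theorem}
\begin{proof}
    Let $z$ be either test point, let $I$ be either $[\theta, \infty)$ or $(-\infty, \theta)$, and put $p = P(s(z, y_1) \in I)$.
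    After taking complements in the upper bounds, the four claims are the four instances of $P(L(z) \in I) \geq p^k$.

    With $z$ held fixed, the events $s(z, y_i) \in I$ are independent and have a common probability $q(z)$.
    The same is true of the events $u_i \leq q(z)$, where $u_1, \dots, u_k$ are uniform on $[0,1]$ and independent of each other and of $z$.
    The two families of events therefore have the same joint law.
    Writing $G(u) = P(u \leq q(z))$ for $u \in [0,1]$, we obtain $\Expect[G(u_i)] = p$ and
    \begin{align*}
        P(L(z) \in I)
        &\geq P(s(z, y_i) \in I \text{ for all } i)
        = P\big( \max_i u_i \leq q(z) \big)
        \\
        &= \Expect\big[ G\big( \max_i u_i \big) \big]
        \geq \Expect[G(u_1) \cdots G(u_k)]
        = p^k.
    \end{align*}
    The first inequality holds because an average of numbers in $I$ lies in $I$.
    The second holds because $G(\max_i u_i)$ is one of the factors $G(u_i) \in [0,1]$.
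\end{proof}

\begin{remark}[Comparison with the original proof]
    The proof in~\cite{SZGT} is itself short, and we keep its first step.
    It continues by writing the probability of a unanimous vote as a $k$-th moment, and bounds this using the convexity of $t \mapsto t^k$ and Jensen's inequality.
    These are the only analytic inputs to that proof, and our simplification is to remove them: it is enough to discard $k - 1$ factors from a product.
    Beyond this we use only independence and Fubini's theorem, as does the original.
    The latter also makes $q$ measurable, and no densities or moments of $X$ and $Y$ are required.
\end{remark}

Setting $\theta = 0$ expresses the bounds through Definition~\ref{def:dimension}.

\begin{corollary}[Intrinsic dimension and learning]\label{cor:dimension}
    Test points $y \sim Y$ and $x \sim X$ satisfy
    \begin{align*}
        2^{-k(n(Y) + 1)} &\leq P(F_0(y) = \ell_Y) \leq 1 - \big( 1 - 2^{-n(Y) - 1} \big)^k,
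        \\
        \big( 1 - 2^{-n(Y, X) - 1} \big)^k &\leq P(F_0(x) = \ell_X) \leq 1 - 2^{-k(n(Y, X) + 1)}.
    \end{align*}
\end{corollary}

The second line corrects a misprint in the arXiv version of~\cite[Corollary~6]{SZGT}, where each of these two bounds appears subtracted from $1$.

\section{Learning at the extremes}\label{sec:sharp}
Counting only unanimous votes may look wasteful, but some data force it.
Take $c = 0$ throughout this section, and begin with $d = 1$ and $\theta = 0$, so that $s(x, y) = (x - y)y \leq x^2/4$.

Choose numbers $0 = q_0 \leq q_1 \leq \dots \leq q_m \leq q_{m+1} = 1$ and weights $w_1, \dots, w_m \geq 0$ with sum $1$.
At the point $(k+1)^j$, give $X$ mass $w_j$ for $1 \leq j \leq m$, and give $Y$ mass $q_j - q_{j-1}$ for $1 \leq j \leq m + 1$.
A score is nonnegative exactly when $y \leq x$, which has probability $q_j$ if $x = (k+1)^j$.
Otherwise $y \geq (k+1)x$, and the score is at most $-k(k+1)x^2$.
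One negative score therefore outweighs the other $k - 1$ scores, and so
\begin{equation}\label{eq:moments}
    p_0(Y, X) = \sum_{j=1}^m w_j q_j,
    \qquad
    P(F_0(x) = \ell_X) = 1 - \sum_{j=1}^m w_j q_j^k.
\end{equation}
With $m = 1$ and $q_1 = p$, this attains the upper bound in~\eqref{eq:classX}.

For the lower bound, let $X$ be concentrated at $1$, and give $Y$ mass $p$ at $\frac{1}{2}$ and mass $1 - p$ at $1 + \frac{1}{8k}$.
The two possible scores are $\frac{1}{4}$ and a number in $(-\frac{1}{4k}, 0)$.
Now one positive score outweighs the rest, so $p_0(Y, X) = p$ and $P(F_0(x) = \ell_X) = (1 - p)^k$.

Finally, let $Y$ be uniform on an orthonormal basis of $\Real^d$.
The score of two samples is $0$ if they coincide and $-1$ otherwise, so $p_\theta(Y) = 1/d$ for $-1 < \theta \leq 0$.
For $\theta = 0$, a test point from $Y$ is labelled correctly exactly when it equals every training point, which has probability $d^{-k}$.
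For $\theta = -1 + \frac{1}{k}$, it is labelled correctly exactly when it equals at least one, which has probability $1 - (1 - 1/d)^k$.

Together, these examples establish the following.

\begin{theorem}[Sharpness of the learning bounds]\label{thm:sharp}
    Let $k \geq 1$.
    Each bound in~\eqref{eq:classX} is attained, with $d = 1$ and $\theta = 0$, for every prescribed value of $p_0(Y, X) \in [0,1]$.
    Each bound in~\eqref{eq:classY} is attained in every dimension $d$, with $p_\theta(Y) = 1/d$ and a suitable $\theta$.
\end{theorem}

Substituting~\eqref{eq:moments} into~\eqref{eq:classX} also gives the power mean inequality $(\sum_j w_j q_j)^k \leq \sum_j w_j q_j^k$.
Every proof of Theorem~\ref{thm:learning} therefore yields this inequality.
The original proof quotes it, as a case of Jensen's inequality, while the hurdles prove it along the way.

\section{Conclusion}
We have derived the learning bounds of~\cite{SZGT} in their full generality by comparing an average with its extreme terms and a product with one of its factors.
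The form of the score plays no part in the proof of Theorem~\ref{thm:learning}, so it applies unchanged to any jointly measurable real score, including those defined by kernels.

By Theorem~\ref{thm:sharp}, better guarantees for the class $X$ require more information than $k$ and the relative intrinsic dimension.
For the class $Y$, the test and training points share one distribution, and we have not determined the exact range of accuracies at $\theta = 0$ for a prescribed value of $n(Y)$.

\end{document}
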